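# How Many Models Must a Policy Generator Consult? Tight Trade-offs for Optimistic Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling methods for model-based RL decide how to explore by looking at a few sampled models. We determine how many models are needed in contextual problems with witness rank $d_1$ and an unknown linear embedding of the actions. Three inequalities describe the achievable combinations of episodes, models consulted per episode, and models consulted in total, up to logarithmic factors and a polynomial in the horizon. In particular, about $\sqrt{d_1/\epsilon}$ models per episode are necessary and sufficient to reach accuracy $\epsilon$ in the optimal number of episodes. The upper bound combines optimistic posterior sampling with a new policy generator. The lower bound holds for every learner, even with unlimited computation between episodes.

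## 1 Introduction

An attractive feature of posterior sampling is how little it does at decision time. When a new context arrives, the agent draws a model, plans in it and acts. Methods based on optimism or minimax design instead solve a problem over the whole model class for that context.

Agarwal and Zhang [1] isolate this step as the *policy generator* of their algorithm MOPS. For low witness rank and finitely many actions, their generator uses one posterior sample and needs order $\epsilon^{-2}$ episodes. For infinitely many actions with an unknown linear embedding, it uses two samples, and their bound is of order $\epsilon^{-4}$. This raises a question: *what is an additional sample worth, measured in episodes?*

We answer it for the second setting. Consider $N$ models, witness rank $d_1$ with parameter $\kappa$, and embedding dimension $d_2$. Define

$$G=\frac{d_1d_2\ln N}{\kappa^2\epsilon^2}.$$

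Suppose a learner plays $T$ episodes, consulting at most $n$ models during each and at most $Q\le nT$ in total. For large classes, and up to logarithmic and horizon factors, we show that accuracy $\epsilon$ can be guaranteed if and only if

$$T\gtrsim G,\qquad Q\gtrsim \sqrt{d_1}\,G,\qquad (n-1)\,Q\gtrsim \frac{d_1}{\epsilon}\,G. \tag{1}$$

This has three consequences.

- With one model per episode, no learner has sample complexity polynomial in $\ln N$.
- With $n\ge2$ models per episode, the optimal sample complexity is $G\,(1+d_1/(n^2\epsilon))$. Doubling $n$ divides the number of episodes by about four, until $n$ reaches $\sqrt{d_1/\epsilon}$.
- However many episodes are played, $\sqrt{d_1}\,G$ models must be consulted in total. The cost at decision time therefore grows as $d_1^{3/2}$, although the statistical cost is linear in $d_1$.

The mechanism is a birthday paradox. An informative episode may need two different models, one to reach a state and another to supply the action to test there. An ensemble of $n$ models contains about $n^2$ candidate pairs. We show that low rank forces useful pairs to occur, and that one further posterior sample suffices to recognize them.

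## 2 Related work

**Witness rank and large action spaces.** Witness rank is due to Sun et al. [3]. Linear embeddability comes from Zhang [4], and the two-sample strategy from [2]. We use the posterior of [1] and its convergence guarantee unchanged. With unlimited access to the models, an $\epsilon^{-2}$ rate is unsurprising: differences between models determine an embedding, and the design-based generator of [1, Appendix E.1] then applies. Methods based on the decision-estimation coefficient [5] also optimize over the whole class. These works do not quantify how much access is needed.

**Several posterior samples.** Agrawal and Jia [6] draw several samples to obtain optimism, and ensemble sampling [7] uses them to approximate a posterior. Here the posterior is exact and already optimistic, and the samples serve to design an experiment. Exploring where models disagree is an established idea [8, 9], of which our generator is an instance.

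**Limited queries.** In bandits with limited advice [10], unqueried experts are never observed, so the regret is polynomial in $N$ when few queries are allowed. Our learner sees every model after each episode. Pla et al. [11] separate offline from query-time budgets in contextual MDPs, but they count samples rather than models.

**Techniques.** Lemma 2 combines the classical rank bound for perturbed identity matrices (see Alon [12]) with the deletion method. Lemma 3 is a weighted form of the linear decoupling argument of [13, 4]. The lower bound uses a standard Fano-type change of measure.

## 3 Setting and Preliminaries

Each episode has $H$ steps and an independent context $x^1\sim\mathcal D$. Each model $M$ in a class $\mathcal M$ of size $N\ge2$ assigns an MDP to every context. That MDP has transitions $P^h_M$, mean rewards $R^h_M\in[0,1]$, optimal values $V_M^h\in[0,1]$ and a deterministic optimal policy $\pi_M$. The true model $M_\star$ belongs to $\mathcal M$. Rewards are nonnegative and sum to at most one. We suppress the context, and often the level $h$, from the notation. The symbols $\lesssim$ and $\gtrsim$ hide universal constants in all proofs.

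The policy $\pi_M\circ^h\pi_{M'}$ follows $\pi_M$ before step $h$ and $\pi_{M'}$ from step $h$ on. Under this policy in the true MDP, define

$$\mathcal E^h(M,M')=\mathbb E\big[V^h_{M'}(x^h)-r^h-V^{h+1}_{M'}(x^{h+1})\big].$$

Let $w^h(M)=\max\{0,\mathcal E^h(M,M)\}\in[0,1]$.

We are given a nonempty class $\mathcal F$ of discriminators $f=r+f_0(x,a,x')$ with $f_0\in[0,1]$. Write $P_M^hf(x,a)$ for the conditional mean of $f$ in $M$, and set

$$e(M,M',x,a)=\sup_{f\in\mathcal F}\big|(P^h_Mf-P^h_{M'}f)(x,a)\big|,$$

$$W^h(M,M')=\mathbb E_{x^h\sim\pi_M}\,e\big(M',M_\star,x^h,\pi_{M'}(x^h)\big).$$

We assume that these suprema are measurable.

**Assumption 1 (Witness rank).** There is $\kappa\in(0,1]$ such that, for each context and level, some matrix $A$ of rank at most $d_1$ satisfies $\kappa\,\mathcal E^h(M,M')\le|A(M,M')|\le W^h(M,M')$ for all $M,M'$.

**Assumption 2 (Linear embedding).** For each context and level, there are unknown maps $u,\phi$ into $\mathbb R^{d_2}$ with $(P^h_Mf-P^h_\star f)(x,a)=\langle u(M,f,x),\phi(x,a)\rangle$.

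These follow from the finite-dimensional versions of Assumptions 3 and 4 in [1]. Our hard instances satisfy those versions too.

**Access to the models.** During an episode the context is an opaque handle. The learner may *open* a model, which reveals the entire MDP that the model assigns to the current context. Otherwise it observes only states and rewards. When the episode ends, the context and all $N$ of its MDPs are revealed for free.

**Definition 1.** A learner has *budget* $(T,n,Q)$, with $Q\le nT$, if on every history it plays at most $T$ episodes, opens at most $n$ models in each, and makes at most $Q$ openings in total. It is *$\epsilon$-accurate* if, with probability at least $1/2$, its output policy $\hat\pi$ satisfies $\mathbb E_{x^1\sim\mathcal D}[V_\star-V^{\hat\pi}]\le\epsilon$.

Openings may be adaptive, and the output policy may open every model.

**Optimistic posterior sampling.** In episode $t$, MOPS draws $h_t$ uniformly from $[H]$, runs a randomized policy $\pi_{\rm gen}(h_t,p_t)$, and records the transition at step $h_t$. With a uniform prior, its posterior is

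$$p_t(M)\propto\exp\sum_{s<t}\Big[\gamma V^1_M(x_s^1)-\tfrac16\big(R_M(x_s,a_s)-r_s\big)^2+\tfrac16\ln P_M(x_s'\mid x_s,a_s)\Big],$$

where $(x_s,a_s,r_s,x_s')$ is the transition recorded in episode $s$. Since $p_t$ depends only on finished episodes, only the generator makes openings.

Let $\ell^h(M,x,a)=D_H^2(P^h_M,P^h_\star)+(R^h_M-R^h_\star)^2$, evaluated at $(x,a)$, where $D_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Given $p$ and a context, the *loss* of a randomized policy $\pi$ at level $h$ is

$$\mathbb E_{M\sim p}\,\mathbb E_{(x^h,a^h)\sim\pi}\,\ell^h(M,x^h,a^h),$$

where $M$ is independent of the randomness in $\pi$. We write $L^h$ for the loss of $\pi_{\rm gen}(h,p)$, and $\bar L=\frac1H\sum_hL^h$.

**Lemma 1 ([1, Lemmas 1 and 2, Proposition 2]).** For every context and model,

$$V_\star-V^{\pi_M}=\sum_h\mathcal E^h(M,M)-(V^1_M-V_\star).$$

For any generator and $0<\gamma\le1/2$, MOPS satisfies

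$$\sum_{t=1}^T\mathbb E\Big[\frac{\bar L_t}{20\gamma}-\mathbb E_{M\sim p_t}(V^1_M-V_\star)(x_t^1)\Big]\le\frac{\ln N}{\gamma}+2\gamma T .$$

## 4 A Policy Generator that Searches over Pairs

Given a reference model $M_0$, define $\hat w$ and $\hat W$ exactly as $w^h$ and $W^h$, with $M_0$ replacing the true model throughout. Both can be computed from the opened models.

> **Algorithm 1: SEARCH$(h,p,\Delta,m)$**
>
> 1. Draw $M_0,M_1,\dots,M_m$ independently from $p$ and open them.
> 2. Call a model $M$ *suspect* if $\hat w(M)\ge\Delta$. Set $\theta=\kappa\Delta/2$.
> 3. For each ordered pair $i\ne l$ in $[m]$ with $M_i$ and $M_l$ both suspect, mark $(i,l)$ independently with probability $\min\{1,\hat W(M_i,M_l)^2/\theta^2\}$.
> 4. Return $\pi_{M_i}\circ^h\pi_{M_l}$ for the first marked pair, or for $(1,2)$ if none is marked.

The generator takes a cap $n\ge2$ and a parameter $b\in[1,n]$ that controls its average number of openings. Let $J=O(\ln(2H/\epsilon))$ be the least positive integer with $H(J+2)2^{-J}\le\epsilon/16$.

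> **Algorithm 2: $\pi_{\rm gen}(h,p)$**
>
> If $n=2$, use branch (b). Otherwise choose one of the three branches uniformly.
>
> (a) Return $\pi_M$ with $M\sim p$.
>
> (b) Return $\pi_M\circ^h\pi_{M'}$ with independent $M,M'\sim p$.
>
> (c) Draw $(j,k)$ uniformly from $[J]^2$ and set $m=\min\{n-1,\,2^k\lceil\sqrt{d_1}\rceil\}$. With probability $\min\{1,b/m\}$ return SEARCH$(h,p,2^{-j},m)$. Otherwise use (b).

The generator opens at most $n$ models, and at most $2+b\le3b$ in expectation. It needs neither factorization, but for $n\ge3$ it evaluates the discriminators, which the generators of [1] do not.

**The reference model.** The reference need not be correct. If it tends to misjudge the candidate pairs, then branches (a) and (b) already refute typical posterior samples.

**Random marks.** Low rank may produce many weakly informative pairs or a few strongly informative ones. Marking in proportion to the squared disagreement handles both cases in one argument.

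## 5 Main Result

**Theorem 1 (Achievable budgets).** Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1]$, and set $\Lambda=CH^4J^5$ for a sufficiently large universal constant $C$. Suppose $Q\le nT$ and

$$T\ge\Lambda G,\qquad Q\ge\Lambda\sqrt{d_1}\,G,\qquad (n-1)Q\ge\Lambda\,d_1G/\epsilon .$$

Then MOPS with Algorithm 2 gives an $\epsilon$-accurate learner with budget $(T,n,Q)$.

Taking $Q=nT$ yields the sample complexity

$$\tilde O\Big(H^4\,\frac{d_1d_2\ln N}{\kappa^2\epsilon^2}\Big(1+\frac{d_1}{n^2\epsilon}\Big)\Big).$$

For comparison, [1, Corollary 2] gives $O(H^4d_1^2d_2\ln N/(\kappa\epsilon)^4)$ at $n=2$.

### Proof of Theorem 1

The main step is a decoupling inequality, proved in Appendix A.

**Proposition 1 (Decoupling under a budget).** For a sufficiently large universal $C_1$, let

$$\Gamma=C_1H^4J^5\,\frac{d_1d_2}{\kappa^2\epsilon}\,\rho,\qquad \rho=1+\frac{\sqrt{d_1}}b+\frac{d_1}{nb\epsilon}.$$

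For every $p$ and context, Algorithm 2 satisfies $\sum_h\mathbb E_{M\sim p}\,w^h(M)\le\epsilon/16+\Gamma\bar L$.

*Proof of Theorem 1.* The third hypothesis forces $n\ge2$. Set $T'=\min\{T,\lfloor Q/12\rfloor\}$ and $b=Q/(12T')$, so that $1\le b\le n$. Run MOPS for $T'$ episodes with $\gamma=1/(20\Gamma)$. Output $\pi_M$, where $M\sim p_t$ and $t$ is uniform in $[T']$.

By Lemma 1 and Proposition 1, the expected suboptimality is at most

$$\frac{\epsilon}{16}+\frac{20\Gamma\ln N}{T'}+\frac1{10\Gamma}.$$

The last term is at most $\epsilon/20$ when $C_1\ge2$. Since $bT'=Q/12$, the hypotheses give

$$\frac{G\rho}{T'}=\frac G{T'}+\frac{12\sqrt{d_1}\,G}{Q}+\frac{12d_1G}{nQ\epsilon}\lesssim\frac1\Lambda .$$

So the middle term is at most $\epsilon/8$ for large $C$, and the total is at most $\epsilon/4$.

The expected number of openings is at most $3bT'=Q/4$. We abort if the run would exceed $Q$ openings. By Markov's inequality, the unrestricted run exceeds $Q$ openings with probability at most $1/4$, and has suboptimality above $\epsilon$ with probability at most $1/4$. ∎

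## 6 Matching Lower Bounds

**Theorem 2 (Necessary budgets).** Let $H=2$, $d_1\ge1$, $d_2\ge3$, $\kappa\le1/4$, $\epsilon\le1/8$ and $N\ge\max\{2^{10},\epsilon^{-2}\}$. There are two classes of $N$ models, with known context distributions, that satisfy Assumptions 1 and 2 for every choice of the true model and have the following property.

Suppose each class admits a learner with budget $(T,n,Q)$ that is $\epsilon$-accurate for every true model. Then either $Q>\sqrt N/4$ or, with $c=2^{-15}$,

$$T\ge cG,\qquad Q\ge c\sqrt{d_1}\,G,\qquad (n-1)Q\ge c\,d_1G/\epsilon .$$

The two theorems establish (1) whenever $Q\le\sqrt N/4$. For $n=1$ the last inequality is impossible, so more than $\sqrt N/4$ episodes are needed. This contrasts with finite action sets, where one sample per episode suffices [1]. For $n=2$, the theorems show that the generator of [1] is optimal up to logarithmic and horizon factors, even among learners that inspect their two models completely.

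### 6.1 The construction

Fix $\delta\in(0,1]$ and $\Delta\in(0,1/2]$ with $\delta\Delta=4\epsilon$. Put $K=d_2-1\ge2$ and $\beta=2\kappa\Delta\le\Delta/2$. Index the models by $[N]$.

**Dynamics.** All models have the same dynamics. At step 1 the agent chooses a *site* $y\in[0,1]$, receives no reward, and moves to $(y,z)$ with $z$ uniform in $\mathbb Z_K^N$. At step 2 it plays `idle`, `peak`, or a pair $(k,c')\in[0,1]\times\mathbb Z_K$. It then receives a Bernoulli reward whose mean is $1/2$ plus a bonus.

**Contexts.** A *ticket* is a uniform point $(y,k)\in(0,1)^2$, consisting of a site and a key. A context consists of the following independent variables.

- For each $i\in[N]$ and $g\in[d_1]$, there is a *shared* ticket $(y_{i,g},k_{i,g})$. We call $y_{i,1},\dots,y_{i,d_1}$ the *homes* of model $i$.
- Each model $j$ has *private data*: a group $g_j$, a uniform shift $s_j\in\mathbb Z_K$, and $N^2$ *decoy* tickets. The group is $0$ with probability $1-\delta$ and is otherwise uniform in $[d_1]$.

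We discard the null set on which two sites coincide.

**Rewards.** If $g_j=0$, model $j$ has no bonuses. Otherwise, let $\mathcal L_j$ be the unordered set consisting of its decoys and the $N-1$ shared tickets $(y_{i,g_j},k_{i,g_j})$ with $i\ne j$. Model $j$ assigns

- bonus $\Delta$ to `peak` at its home $y_{j,g_j}$;
- bonus $\beta$ to the action $(k,z_j+s_j)$ at state $(y,z)$, for each $(y,k)\in\mathcal L_j$.

All other bonuses are zero. Optimal policies break ties in favor of site $0$ and `idle`.

Opening one model reveals a list in which the shared tickets are hidden among decoys. Opening two models of the same group exposes shared tickets, since these appear in both lists. We say that an episode has a *collision* if two distinct opened models have the same nonzero group. Let $Z$ be the number of such episodes.

**Proposition 2 (Learning requires collisions).** This class satisfies Assumptions 1 and 2 for every true model. Suppose a learner with $Q\le\sqrt N/4$ is $\epsilon$-accurate for every true model. Then there is a law for the rewards, with contexts and dynamics unchanged, under which $\mathbb EZ\ge2^{-12}\delta G$.

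The proof is in Appendix B.

### 6.2 Proof of Theorem 2

Under any law for the rewards, the group of a newly opened model is independent of everything seen so far. It is nonzero with probability $\delta$. Each of the at most $n-1$ later openings in that episode then matches it with probability at most $\delta/d_1$. Hence

$$\mathbb EZ\le Q(n-1)\delta^2/d_1. \tag{2}$$

For the first class take $(\delta,\Delta)=(8\epsilon,1/2)$. Proposition 2 and (2) give $(n-1)Q\ge2^{-15}d_1G/\epsilon$.

For the second class take $(\delta,\Delta)=(1,4\epsilon)$. Since $Z\le T$, we get $T\ge2^{-12}G$. At most $Q/\sqrt{d_1}$ episodes have more than $\sqrt{d_1}$ openings. Applying the argument for (2) to the first $\lfloor\sqrt{d_1}\rfloor$ openings of each episode bounds the expected number of other episodes with a collision by $Q/\sqrt{d_1}$. Thus $2Q/\sqrt{d_1}\ge2^{-12}G$. ∎

## 7 Conclusion

Under low witness rank and an unknown action embedding, the number of models consulted at decision time determines the sample complexity. Optimistic posterior sampling attains the whole trade-off through a change of generator alone.

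The results are oracle bounds. They count openings, not the arithmetic performed on an opened model or the cost of maintaining the posterior. The sharp dependence on $H$ remains open, as does the trade-off when openings between episodes are also charged.

## Appendix A: Proof of Proposition 1

Fix $p$, a context and a level $h$. Expectations over $M,M',M''$ refer to independent draws from $p$. Let

$$D^h(M,x,a)=|R^h_M-R^h_\star|+\mathrm{TV}(P^h_M,P^h_\star),$$

evaluated at $(x,a)$. Since $\mathrm{TV}\le D_H$,

$$e(M,M_\star,x,a)^2\le D^h(M,x,a)^2\le2\ell^h(M,x,a). \tag{3}$$

### A.1 Three general lemmas

The first lemma shows that low rank forces off-diagonal mass, even after large entries are clipped.

**Lemma 2.** If $A$ has rank at most $d$ and $|A(M,M)|\ge\theta>0$ for all $M\in B$, then

$$\mathbb E\big[\mathbf 1\{M,M'\in B\}\min\{1,A(M,M')^2/\theta^2\}\big]\ge\frac{p(B)^2}{4d}.$$

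*Proof.* Assume $p(B)>0$. Draw $M_1,\dots,M_{2d}$ independently from $p(\cdot\mid B)$, and set $S_{il}=A(M_i,M_l)/A(M_i,M_i)$. The matrix $S$ has unit diagonal and rank at most $d$.

Let $s$ be the number of entries with $|S_{il}|>1$, and delete the index $i$ of each such entry. What remains is a principal submatrix $I+E$ of order at least $2d-s$, whose entries have magnitude at most one. Its kernel has dimension at least $d-s$. On that kernel $E$ acts as $-I$, so $\|E\|_F^2\ge d-s$. Therefore

$$\sum_{i\ne l}\min\{1,S_{il}^2\}\ge s+\|E\|_F^2\ge d .$$

The sum has fewer than $4d^2$ identically distributed terms, and $S_{il}^2\le A(M_i,M_l)^2/\theta^2$. Taking expectations proves the claim. ∎

The second lemma decouples the action when the two models are chosen jointly.

**Lemma 3.** Let $\nu\ge0$. Suppose a randomized policy with loss $L$ selects each pair $(M,M')$ with probability at least $p(M)p(M')\nu(M,M')$ and then plays $\pi_M\circ^h\pi_{M'}$. For every set $B$,

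$$\mathbb E\big[\mathbf 1\{M\in B\}\sqrt{\nu(M,M')}\,W(M,M')\big]\le\sqrt{2d_2\,p(B)\,L}.$$

*Proof.* Fix $M$ and a state $x$. Write $\phi_{M'}=\phi(x,\pi_{M'}(x))$ and $\Sigma=\mathbb E_{M'}\nu(M,M')\phi_{M'}\phi_{M'}^\top$. Whenever $p(M')\nu(M,M')>0$, the vector $\phi_{M'}$ lies in the range of $\Sigma$. For such $M'$, Assumption 2 gives

$$e(M',M_\star,x,\pi_{M'}(x))\le\|\phi_{M'}\|_{\Sigma^+}\sup_f\|u(M',f,x)\|_\Sigma .$$

We have $\mathbb E_{M'}\nu(M,M')\|\phi_{M'}\|^2_{\Sigma^+}\le d_2$. Also, by (3),

$$\sup_f\|u(M',f,x)\|_\Sigma^2\le2\,\mathbb E_{M''}\nu(M,M'')\,\ell^h(M',x,\pi_{M''}(x)).$$

Cauchy–Schwarz now yields

$$\Big(\mathbb E_{M'}\sqrt{\nu(M,M')}\,e(M',M_\star,x,\pi_{M'}(x))\Big)^2\le2d_2\,\mathbb E_{M',M''}\nu(M,M'')\,\ell^h(M',x,\pi_{M''}(x)).$$

Average over $x\sim\pi_M$ using Jensen's inequality, and then over $M$. This gives $\mathbb E_M(\mathbb E_{M'}\sqrt\nu\,W)^2\le2d_2L$. One more application of Cauchy–Schwarz proves the claim. ∎

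The third lemma is a birthday bound for arbitrary marking probabilities. A first-moment estimate can fail when a few models take part in most marked pairs, so we remove those models.

**Lemma 4.** Draw $M_1,\dots,M_m$ independently from $p$, with $m\ge2$. Mark each ordered pair $i\ne l$ independently with probability $\alpha(M_i,M_l)$. Let $q$ be the probability that some pair is marked. If $q\le1/32$, there is a set $U$ with

$$p(U)\le\frac{32q}m\qquad\text{and}\qquad q\ge\frac{m^2}8\,\mathbb E\big[\mathbf 1\{M,M'\notin U\}\,\alpha(M,M')\big].$$

*Proof.* Let $U=\{M:\Pr(\text{some mark}\mid M_1=M)>1/4\}$. Let $X$ count the draws in $U$, and put $\mu=mp(U)$. By symmetry and Cauchy–Schwarz,

$$\mu/4\le\mathbb E[X\,\mathbf 1\{\text{some mark}\}]\le\sqrt{q(\mu+\mu^2)}.$$

Hence $\mu\le16q(1+\mu)$, and so $\mu\le32q$.

Let $F_{il}$ be the event that $M_i,M_l\notin U$, that $(i,l)$ is marked, and that no pair other than $(i,l)$ and $(l,i)$ is marked. Condition on values $M_i,M_l\notin U$.

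The probability of a mark among pairs avoiding position $l$ does not depend on $M_l$. It is at most $1/4$, because $M_i\notin U$. The same holds with $i$ and $l$ exchanged. Both events are conditionally independent of the mark on $(i,l)$. Thus

$$\Pr(F_{il})\ge\tfrac12\,\mathbb E\big[\mathbf 1\{M,M'\notin U\}\,\alpha(M,M')\big].$$

At most two of the events $F_{il}$ occur together, so $q\ge\frac12\sum_{i\ne l}\Pr(F_{il})$. Finally, $m(m-1)\ge m^2/2$. ∎

### A.2 Analysis of SEARCH

Given $M_0$, define the errors of the reference model by

$$\zeta=\mathbb E|w(M)-\hat w(M)|,\qquad \xi^2=\mathbb E\big(W(M,M')-\hat W(M,M')\big)^2 .$$

**Lemma 5.** For $n\ge3$, Algorithm 2 satisfies $\mathbb E_{M_0\sim p}[\zeta^2+\xi^2]\lesssim H^2\bar L$.

*Proof.* Let $\tau(M)=\sum_{h'}\mathbb E_{\pi_M}D^{h'}(M_0,x^{h'},a^{h'})$, with expectations in the true MDP. Couple the transitions step by step. This shows that the state trajectories of $\pi_M$ in $M_0$ and in $M_\star$ are within $\tau(M)$ in total variation.

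The integrand $V^h_M-R^h_{M_0}-V_M^{h+1}$ lies in $[-2,1]$, and replacing $R_{M_0}^h$ by $R_\star^h$ costs at most $\tau(M)$. So $|w(M)-\hat w(M)|\le4\tau(M)$.

The function $e$ lies in $[0,2]$ and satisfies the triangle inequality in its model arguments. So

$$|W(M,M')-\hat W(M,M')|\le2\tau(M)+\mathbb E_{x^h\sim\pi_M}D^h(M_0,x^h,\pi_{M'}(x^h)).$$

Branch (a) has probability $1/3$ at every level. By (3) and Cauchy–Schwarz, $\mathbb E_{M_0,M}\,\tau(M)^2\le6H\sum_{h'}L^{h'}$. Likewise, branch (b) bounds the mean square of the last term in the display by $6L^h$. ∎

**Lemma 6.** Fix $M_0$ and $\Delta$. Let $B$ be the set of suspect models, with $\delta=p(B)>0$. Suppose $2\le m\le4\sqrt{d_1}/\delta$ and

$$\delta\Delta\ge\max\{4\zeta,\;2^9\sqrt{d_1}\,\xi/\kappa\}. \tag{4}$$

Then, conditionally on $M_0$, the loss $L$ of SEARCH$(h,p,\Delta,m)$ satisfies

$$L\gtrsim\frac{\kappa^2m^2\delta^3\Delta^2}{d_1^2d_2}.$$

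*Proof.* Let $\alpha(M,M')$ be the marking probability in Algorithm 1, and let $q$ be the probability of some mark. Put $\lambda=m\delta/\sqrt{d_1}\le4$. By (4), $\xi^2/\theta^2\le2^{-16}\delta^2/d_1$.

*Step 1: marks occur.* We claim that $q\ge2^{-15}\lambda^2$. This is immediate if $q>1/32$ or $q>m\delta/128$. Otherwise Lemma 4 gives a set $U$ with $p(U)\le\delta/4$.

By Markov's inequality, the suspects with $w<\Delta/2$ have mass at most $2\zeta/\Delta\le\delta/2$. Hence

$$B'=\{M\in B:w(M)\ge\Delta/2\}\setminus U$$

has mass at least $\delta/4$. Assumption 1 gives $|A(M,M)|\ge\theta$ on $B'$. By Lemma 2 and $|A|\le W$,

$$\frac{\delta^2}{64d_1}\le\mathbb E\big[\mathbf 1_{B'\times B'}\min\{1,W^2/\theta^2\}\big]\le2\,\mathbb E[\mathbf 1_{B'\times B'}\,\alpha]+\frac{2\xi^2}{\theta^2}.$$

So $\mathbb E[\mathbf 1_{B'\times B'}\alpha]\ge\delta^2/(256d_1)$, and Lemma 4 gives $q\ge2^{-11}\lambda^2$.

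*Step 2: marks are informative.* Let $p(M)p(M')\nu(M,M')$ be the probability that a marked pair is returned and that its models are $(M,M')$. Then $\mathbb E\nu=q$. A union bound over positions gives $\nu\le m^2\mathbf 1\{M\in B\}\hat W^2/\theta^2$. By Lemma 3 and Cauchy–Schwarz,

$$q\le\frac m\theta\,\mathbb E\big[\mathbf 1\{M\in B\}\sqrt\nu\,\hat W\big]\le\frac m\theta\Big(\sqrt{2d_2\delta L}+\sqrt q\,\xi\Big).$$

Since $m\sqrt q\,\xi/\theta\le q/2+m^2\xi^2/(2\theta^2)$, we obtain

$$q\le\frac{2m}\theta\sqrt{2d_2\delta L}+2^{-16}\lambda^2 .$$

Combining this with Step 1 gives $2^{-16}\lambda^2\le(2m/\theta)\sqrt{2d_2\delta L}$, which rearranges to the claim. ∎

### A.3 Summing over scales

Put $\epsilon_0=2^{-J}$ and $\rho_0=1+\sqrt{d_1}/b+d_1/(nb\epsilon_0)$.

**The case $n\ge3$.** We may regard $M_0$ as drawn in advance and opened only if SEARCH runs. Let $L(M_0)$ be the conditional loss of the generator, so that $\mathbb E_{M_0}L(M_0)=L^h$. Define $v_j=2^{-j}\,p(\hat w\ge2^{-j})$. We claim that

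$$v_j\le\epsilon_0+O\Big(\frac{J^2d_1}{\kappa^2\epsilon_0}\Big)\big(d_2\rho_0L(M_0)+\zeta^2+\xi^2\big). \tag{5}$$

Write $\Delta=2^{-j}$ and $v_j=\delta\Delta$. We may assume $v_j>\epsilon_0$, so that $\delta>\epsilon_0$ and $v_j\le v_j^2/\epsilon_0$. If (4) fails, then $v_j^2\lesssim d_1(\zeta^2+\xi^2)/\kappa^2$, and (5) follows.

If (4) holds, choose $k\in[J]$ with $1<2^k\delta\le2$. The corresponding $m\ge2$ satisfies

$$\min\{n/2,\sqrt{d_1}/\delta\}\le m\le4\sqrt{d_1}/\delta .$$

The generator runs this search with probability at least $\min\{1,b/m\}/(3J^2)$. By Lemma 6 and $b\le n$,

$$L(M_0)\gtrsim\frac{\kappa^2v_j^2}{J^2d_1d_2}\cdot\frac{\delta\,m\min\{m,b\}}{d_1}\gtrsim\frac{\kappa^2v_j^2}{J^2d_1d_2}\,\min\Big\{\frac{nb\delta}{d_1},\frac b{\sqrt{d_1}},\frac1\delta\Big\}.$$

The minimum is at least $1/\rho_0$, which proves (5).

Every $v\in[0,1]$ satisfies $v\le\epsilon_0+\sum_{j=1}^J2^{-j}\mathbf 1\{v\ge2^{-j}\}$. Therefore $\mathbb Ew\le\zeta+\epsilon_0+\sum_jv_j$. Now use $\zeta\le\epsilon_0+\zeta^2/\epsilon_0$, average over $M_0$, and apply Lemma 5. This gives

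$$\mathbb Ew^h\le(J+2)\epsilon_0+O\Big(\frac{J^3d_1}{\kappa^2\epsilon_0}\Big)\big(d_2\rho_0L^h+H^2\bar L\big). \tag{6}$$

**The case $n=2$.** For $\Delta=2^{-j}$, let $B=\{w\ge\Delta\}$ and $\delta=p(B)$. Apply Lemma 2 with $\theta=\kappa\Delta$, the bound $\min\{1,s^2\}\le|s|$, and Lemma 3 with $\nu=1$. We obtain

$$\frac{\delta^2}{4d_1}\le\frac{\sqrt{2d_2\delta L^h}}{\kappa\Delta}.$$

Thus $(\delta\Delta)^3\le32d_1^2d_2L^h/\kappa^2$, and so $\delta\Delta\le\epsilon_0+32d_1^2d_2L^h/(\kappa\epsilon_0)^2$. Since $nb\le4$, summing over $j$ gives (6) in this case too.

Finally, sum (6) over $h$. The first terms total at most $\epsilon/16$. Minimality of $J$ gives $1/\epsilon_0\lesssim HJ/\epsilon$, and hence $\rho_0\lesssim HJ\rho$. The remaining terms therefore total at most $\Gamma\bar L$. ∎

## Appendix B: Proof of Proposition 2

### B.1 The structural assumptions

All models agree at level 1, so both assumptions hold there trivially. At level 2, $P_Mf-P_\star f$ equals the difference of the bonuses, for every $f$.

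Each site belongs to at most one ticket. At that site, all bonuses are supported on `peak` and the $K$ actions carrying the ticket's key. The indicators of these $K+1=d_2$ actions verify Assumption 2.

If $g_i\ne0$, the policy $\pi_i$ goes to $y_{i,g_i}$. Otherwise it goes to site $0$. There are three cases for $\mathcal E^2(i,j)$.

- If $j=\star$, or $g_i=0$, or $g_j\ne g_i$, the error is zero. In the last two cases $\pi_j$ plays `idle`.
- If $i=j\ne\star$ and $g_i\ne0$, then $\pi_j$ plays `peak`, and the error is $\Delta$.
- If $i\ne j$, $j\ne\star$ and $g_i=g_j\ne0$, then model $j$ predicts bonus $\beta$. The true bonus is nonzero only if $z_j+s_j=z_\star+s_\star$, which has probability $1/K$. So the error lies in $[\beta/2,\beta]\subseteq[\kappa\Delta,\Delta]$.

Set $A(i,j)=\kappa\Delta\,\mathbf 1\{g_i=g_j\ne0\}\,\mathbf 1\{j\ne\star\}$. This matrix has rank at most $d_1$ and satisfies $\kappa\mathcal E^2\le A\le\mathcal E^2\le W^2$, where the superscripts denote the level. This verifies Assumption 1.

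### B.2 Shared tickets are hard to find

We help the learner by revealing $z$ at the start of each episode. Opening model $j$ reveals $g_j$ and, if $g_j\ne0$, also $s_j$, $y_{j,g_j}$ and $\mathcal L_j$. These determine its MDP. Openings after the second action are useless, so we assume there are none.

Call an episode a *hit* if the site and key played form a shared ticket. Condition on the past, on the learner's randomness, on $z$, and on a transcript of openings without a collision.

The displayed lists then consist of disjoint families of independent uniform tickets. The tickets of the displayed homes belong to none of these lists. By exchangeability, each listed ticket is shared with conditional probability

$$\frac{N-1}{N-1+N^2}\le\frac1N .$$

Every shared ticket outside the lists still has a uniform key, so it is played with probability zero. In particular, an episode with no opening is almost surely not a hit. Under any law for the rewards, it follows that

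$$\mathbb E[\text{number of hits}]\le\mathbb EZ+Q/N\le\mathbb EZ+1. \tag{7}$$

### B.3 A change of measure

Say that an episode *touches* model $i$ if the learner opens $i$ or visits one of its homes. An episode with no opening almost surely touches nothing. Hence at most $2Q$ models are ever touched.

Let $E_i$ be the event that either $i$ is touched, or the output policy visits a home of $i$ with probability at least $\delta/4$ on a fresh context. Almost surely, the number of events $E_i$ that occur is at most

$$2Q+\frac4\delta\le\frac{\sqrt N}2+\frac1{2\epsilon}\le\sqrt N .$$

When $i$ is the true model, the optimal expected bonus is $\delta\Delta$. Outside $E_i$, the output earns less than $\delta\beta+\delta\Delta/4\le\delta\Delta-\epsilon$. Accuracy therefore implies that $E_i$ has probability at least $1/2$ under model $i$.

Let $\mathbb P_0$ be the law of the interaction when every final reward is a fair coin. Let $\mathbb P_i$ be the law when rewards follow model $i$, except that they are fair coins in episodes that touch $i$. The process $\mathbb P_i$ agrees with model $i$ until the first touch, so $\mathbb P_i(E_i)\ge1/2$.

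By the counting bound, some $i$ has $\mathbb P_0(E_i)\le N^{-1/2}$. Fix this $i$. The data processing inequality gives

$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge\tfrac14\ln N-\ln2. \tag{8}$$

We now bound the same divergence by the chain rule. Contexts, dynamics and decision rules are identical under the two laws. A reward contributes only if $i$ is untouched in that episode and its bonus is $\beta$. The contribution is then $\mathrm{KL}(\mathrm{Ber}(\frac12+\beta)\|\mathrm{Ber}(\frac12))\le4\beta^2$.

Condition on the past, and run the episode until the learner either tries to open $i$ or plays its second action. This stopped run is independent of the private data of $i$, since no other model depends on those data. It therefore plays a decoy of $i$ with probability zero.

If the stopped run plays a shared ticket, a bonus requires both $g_i$ and $s_i$ to take prescribed values. This has probability $\delta/(d_1K)$. Together with (7), we get

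$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\frac{4\beta^2\delta}{d_1K}\,(\mathbb E_iZ+1)\le\frac{4\beta^2\delta}{d_1K}\,\mathbb E_iZ+\frac18 ,$$

where the last step uses $\beta\le1/4$ and $K\ge2$.

For $N\ge2^{10}$ we have $\frac14\ln N-\ln2-\frac18\ge\frac18\ln N$. Comparing with (8), and using $\beta=8\kappa\epsilon/\delta$ and $K\ge d_2/2$, we conclude that

$$\mathbb E_iZ\ge\frac{d_1K\ln N}{32\beta^2\delta}=\frac{\delta\,d_1K\ln N}{2^{11}\kappa^2\epsilon^2}\ge2^{-12}\,\delta G .\qquad∎$$
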